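# Differentially Private Diffusion Auction: A Short Proof with a Depth-free Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, a seller relies on buyers to invite their neighbours in a social network. Jia, Zhang, Liu and Khoussainov proposed the recursive differentially private diffusion mechanism (DPDM) for selling one item in this way. Their main theorem states that it is incentive compatible, individually rational and $\epsilon d_{\max}\Delta\sigma$-differentially private. Here $d_{\max}$ is the depth of the diffusion critical tree and $\Delta\sigma$ is the sensitivity of the score. We give a short proof. One subtraction turns the recursion into a telescoping product, from which all three properties can be read off. The proof also improves the factor $d_{\max}$ to $\min\{2,d_{\max}\}$, and the constant 2 is optimal. It avoids a level-by-level estimate in the original argument, which we show to be false.

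## 1 Introduction

A seller on a social network usually knows only a few of her potential customers. A *diffusion auction* [Li et al., 2017] reaches the others by asking each buyer both to bid and to pass on the invitation. The auction should be *incentive compatible* (IC), so that nobody gains by distorting a bid or withholding an invitation. It should also be *individually rational* (IR), so that honest buyers do not lose by taking part. Since the identity of the winner carries information about the bids, one may further ask for *differential privacy* (DP) [Dwork et al., 2006].

Jia et al. [2023a] designed the recursive DPDM, $\mathrm{REC}$, to meet these three requirements. Their main result (their Theorem 4.7) says that $\mathrm{REC}$ is IC, IR and $\epsilon d_{\max}\Delta\sigma$-DP. Their proof writes a winning probability as a product with one *difference* of fractions for each buyer above the winner in a tree. Differences are hard to control multiplicatively. The privacy argument therefore splits into cases on the position of the changed bid, on the relative change of the two fractions, and on the direction of the change. This raises a question:

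> *Is there one expression for the winning probabilities that makes both the incentive and the privacy properties evident?*

**Contribution.** We give such an expression. Each difference factorises, and the resulting product telescopes.

1. We derive a closed form for $\mathrm{REC}$ (Lemma 4.1) and deduce the full theorem on arbitrary networks. None of the three case distinctions is needed, and no lemma of Jia et al. is used.
2. The closed form shows that a bid affects at most two factors, however deep the tree is. This gives the stronger guarantee $\min\{2,d_{\max}\}\,\epsilon\Delta\sigma$ (Theorem 4.5).
3. A network with three buyers shows that the constant 2 cannot be lowered. It also refutes the key estimate of the original privacy proof (Example 4.6).

For completeness, Section 5 treats the companion layered mechanism.

## 2 Related work

**Differentially private mechanism.** McSherry and Talwar [2007] introduce the exponential mechanism. They analyse it by bounding the numerator and denominator of a ratio separately, and our observation (S) below is this standard argument for monotone scores. The payment rule, and the integral comparison in Lemma 4.2, are due to Myerson [1981]; see also Archer and Tardos [2001].

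**Diffusion auction.** Li et al. [2017] introduce the model and the notion of a critical buyer. Their mechanism already exploits the fact that a buyer cannot influence who is reachable without one of her critical buyers. We use this fact in Lemma 4.3. Zhao et al. [2018] arrange critical buyers in a tree, and Li et al. [2020] characterise deterministic IC diffusion auctions. Zhang et al. [2026] study other randomised diffusion mechanisms, with a view to efficiency and Sybil-proofness.

The closest work is Jia et al. [2023a], whose conference version is Jia et al. [2023b]. Both mechanisms are theirs, as is the step of unrolling the recursion along the path to a buyer. What we add is the factorisation (5) and its consequences. We know of no proof of their theorem by other authors. Statement numbers and comments on their proofs refer to the arXiv version.

## 3 Problem formulation

### 3.1 Preliminaries

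A seller $s$ offers one item to a finite set of buyers. Buyer $j$ has a neighbour set $r_j$ and a valuation $v_j$. Valuations and bids lie in an interval whose least element is $0$. Each buyer reports a bid $v_j'$ and a set $r_j'\subseteq r_j$, and $\theta'$ denotes the profile of all reports.

The *profile digraph* $G_{\theta'}$ has edges from $s$ to her neighbours and from each buyer $j$ to the members of $r_j'$. A buyer *participates* if she is reachable from $s$. Other buyers receive nothing and pay nothing. We assume that $s$ has at least one neighbour.

A node is *critical* to a participant $j$ if it lies on every path from $s$ to $j$. The *diffusion critical tree* $T$ is the tree on $s$ and the participants, rooted at $s$, in which the path from $s$ to $j$ consists of exactly the nodes critical to $j$. This is the usual dominator tree [Lengauer and Tarjan, 1979]. Its depth is $d_{\max}$.

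We write $T(i)$ for the set of proper descendants of $i$, and $T[i]=T(i)\cup\{i\}$. Thus $T(s)$ is the set of participants. The tree does not depend on the bids.

### 3.2 Privacy-aware diffusion auction

A randomised mechanism draws at most one winner and charges her a price. Her utility is her valuation minus the price, and every other buyer has utility $0$. Let $\Pr_j$ be the probability that $j$ wins.

**Definition 3.1.** A mechanism is *IC* if, for every buyer $j$ and all fixed reports of the others, the report $(v_j,r_j)$ maximises $j$'s expected utility. It is *IR* if this report always gives her non-negative expected utility.

A deviation may change the bid and the neighbour set together. As usual [Li et al., 2020], any buyers that it disconnects cease to participate.

**Definition 3.2.** A mechanism is *$\eta$-DP* if $\Pr_j(\theta')\le e^{\eta}\Pr_j(\theta'')$ for every $j$ whenever $\theta'$ and $\theta''$ differ in one bid only, and the same bound holds for the probability of no sale.

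As in Jia et al. [2023a], the published outcome is the identity of the winner. The price is not part of it.

Fix $\epsilon>0$. Each buyer $k$ has a *score* $\sigma_k(v_k')$, a non-decreasing function of her bid. (Appendix A considers scores that also depend on other bids.) Let $\Delta\sigma$ be the supremum of the change in a score caused by changing one bid. The privacy statements assume that it is finite. For a set $S$ of buyers, put

$$\mathrm{Exp}(S)=\sum_{k\in S}e^{\epsilon\sigma_k(v_k')},\qquad \mathrm{Exp}(k)=\mathrm{Exp}(\{k\}),\qquad \lambda=e^{\epsilon\Delta\sigma}.$$

For $A\subseteq B\ne\emptyset$, call $\mathrm{Exp}(A)/\mathrm{Exp}(B)$ a *share of $B$*. Raising one bid multiplies each sum $\mathrm{Exp}(S)$ by a number in $[1,\lambda]$, and affects only the sums that contain the bidder. Hence:

> **(S)** Changing the bid of buyer $m$ multiplies a share of $B$ by a number in $[\lambda^{-1},\lambda]$, and leaves it unchanged if $m\notin B$.

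## 4 Recursive DPDM

The mechanism $\mathrm{REC}$ of Jia et al. [2023a] has three steps.

**(1) Tree.** Compute $T$ from the reports. For a buyer $j$ with parent $i$, we write

$$C_j=T(i)\setminus T(j),\qquad q_j=\frac{\mathrm{Exp}(j)}{\mathrm{Exp}(C_j)}.$$

The set $C_j$ consists of $j$ and the sub-trees of her siblings. Both $q_j$ and $1-q_j$ are shares of $C_j$.

**(2) Winning probabilities.** Start from $\Pr_{T[s]}=1$ and $\Pr_s=0$. For each child $j$ of a node $i$, set

$$\Pr\nolimits_{T[j]}=\big(\Pr\nolimits_{T[i]}-\Pr\nolimits_i\big)\,\frac{\mathrm{Exp}(T[j])}{\mathrm{Exp}(T(i))},\tag{1}$$

$$\Pr\nolimits_j=\big(\Pr\nolimits_{T[i]}-\Pr\nolimits_i\big)\,q_j.\tag{2}$$

**(3) Allocation and payment.** Buyer $j$ wins with probability $\Pr_j$. Let $\Pr_j(x,r)$ denote this probability when she reports $(x,r)$ and the other reports are fixed. If she wins, she pays

$$v_j'-\frac{1}{\Pr_j(v_j',r_j')}\int_0^{v_j'}\Pr\nolimits_j(x,r_j')\,dx.\tag{3}$$

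We first solve the recursion.

**Lemma 4.1.** *Let $s=a_0,a_1,\dots,a_d=j$ be the path in $T$ to a participant $j$. Then*

$$\Pr\nolimits_j=\frac{\mathrm{Exp}(T(a_{d-1}))}{\mathrm{Exp}(T(s))}\cdot q_j\cdot\prod_{\ell=1}^{d-1}(1-q_{a_\ell}).\tag{4}$$

*Proof.* Let $k$ be a child of $i$. Since $T(i)$ is the disjoint union of $C_k$ and $T(k)$, we have $q_k\,\mathrm{Exp}(T(i))=\mathrm{Exp}(k)+q_k\,\mathrm{Exp}(T(k))$. Subtracting (2) from (1) therefore gives

$$\Pr\nolimits_{T[k]}-\Pr\nolimits_k=\big(\Pr\nolimits_{T[i]}-\Pr\nolimits_i\big)\,(1-q_k)\,\frac{\mathrm{Exp}(T(k))}{\mathrm{Exp}(T(i))}.\tag{5}$$

Apply (5) to $k=a_1,\dots,a_{d-1}$ and then (2) to $j$. The fractions telescope. ∎

In particular, Step (2) defines a probability distribution. Indeed, $\Pr_j\ge0$ by (4). The remainder $\Pr_{T[i]}-\Pr_i$ vanishes at a leaf by (5), and at any other node it is passed on in full by (1).

The next lemma is Myerson's argument, with the neighbour set as an extra parameter.

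**Lemma 4.2.** *Suppose that, for all reports of the others, each $\Pr_j(x,r)$ is non-decreasing in $x$ and, under inclusion, in $r$. Then the mechanism with payments (3) is IC and IR.*

*Proof.* The expected utility of reporting $(b,r)$, where $r\subseteq r_j$, is the left-hand side of

$$(v_j-b)\Pr\nolimits_j(b,r)+\int_0^b\Pr\nolimits_j(x,r)\,dx\;\le\;\int_0^{v_j}\Pr\nolimits_j(x,r)\,dx\;\le\;\int_0^{v_j}\Pr\nolimits_j(x,r_j)\,dx.$$

(If $\Pr_j(b,r)=0$, both the utility and the left-hand side are $0$.) The first inequality follows from monotonicity in $x$, whichever of $b$ and $v_j$ is larger. The second follows from monotonicity in $r$. The right-hand side is the truthful utility, and it is non-negative. ∎

**Lemma 4.3.** *$\mathrm{REC}$ is IC and IR.*

*Proof.* Fix all reports but $j$'s. No simple path from $s$ to $j$ uses an edge leaving $j$. So her report affects neither whether she participates nor the path $a_0,\dots,a_d$. We may assume that she participates.

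Put $U_\ell=T(s)\setminus T(a_\ell)$, so that $U_0=\emptyset$ and $C_{a_\ell}=U_\ell\setminus U_{\ell-1}$. For $\ell\ge1$, the set $U_\ell$ consists of $a_\ell$ and the buyers reachable from $s$ by a path avoiding $a_\ell$. Such a path also avoids $j$, because $a_\ell$ is critical to $j$. Hence none of the sets $U_\ell$ and $C_{a_\ell}$ depends on $j$'s report. For $\ell<d$, they do not contain $j$.

The factors $1-q_{a_\ell}$ in (4) are therefore non-negative constants. The other two factors are also non-negative, and equal

$$1-\frac{\mathrm{Exp}(U_{d-1})}{\mathrm{Exp}(T(s))}\qquad\text{and}\qquad 1-\frac{\mathrm{Exp}(C_j\setminus\{j\})}{\mathrm{Exp}(C_j)}.$$

Both numerators are constant. Neither denominator decreases when $j$ bids more or invites more neighbours. So Lemma 4.2 applies. ∎

**Lemma 4.4.** *$\mathrm{REC}$ is $\min\{2,d_{\max}\}\,\epsilon\Delta\sigma$-DP.*

*Proof.* Formula (4) is the product of a share of $T(s)$ and one share of each of $C_{a_1},\dots,C_{a_d}$. The latter sets are disjoint, being the successive differences of the chain $T(a_0)\supseteq\dots\supseteq T(a_d)$. By (S), changing one bid affects at most two factors, so it multiplies $\Pr_j$ by at most $\lambda^2$. If $d_{\max}=1$, then (4) reads $\Pr_j=q_j$ and the bound is $\lambda$. ∎

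Lemmas 4.3 and 4.4 together give the main theorem.

**Theorem 4.5.** *On every network, $\mathrm{REC}$ is IC, IR and $\min\{2,d_{\max}\}\,\epsilon\Delta\sigma$-DP. In particular, it is $\epsilon d_{\max}\Delta\sigma$-DP.*

The following example is not needed for the proof. It shows that the constant is sharp, and that the original argument cannot simply be shortened.

**Example 4.6.** Take the network with edges $sa$, $sb$ and $ac$. Let bids lie in $[0,1]$ and let each score equal the bid, so that $\lambda=e^\epsilon$. Suppose that all neighbours are reported and that $b$ and $c$ bid $0$. With $x=\mathrm{Exp}(a)$,

$$\Pr\nolimits_c=\frac{x+1}{x+2}-\frac{x}{x+1}=\frac1{(x+1)(x+2)}.$$

Raising $a$'s bid from $0$ to $1$ divides $\Pr_c$ by $(\lambda+1)(\lambda+2)/6$. For any $t<2$, this exceeds $\lambda^t$ once $\epsilon$ is large. So no smaller absolute constant can replace 2 in Theorem 4.5.

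The displayed difference is the quantity $A_1-B_1$ in the proof of Lemma 4.6 of Jia et al. [2023a]. That proof claims that each such difference changes by a factor of at most $\lambda$. For $\lambda=4$, however, it moves from $1/6$ to $1/30$, a factor of 5. The error is in the case $\alpha_2\ge\alpha_1$ of their Appendix B. That case needs $\alpha_1A-\alpha_2B\ge\alpha_2(A-B)$, which fails whenever $\alpha_2>\alpha_1$.

## 5 Layered DPDM

The second mechanism of Jia et al. [2023a], $\mathrm{LAY}$, fixes a decreasing sequence of positive numbers $\gamma_1,\gamma_2,\dots$ with sum $1$. Let $L_\ell$ be the set of buyers at distance $\ell$ from $s$ in $G_{\theta'}$. A buyer $j\in L_\ell$ wins with probability

$$\Pr\nolimits_j=\gamma_\ell\,\frac{\mathrm{Exp}(j)}{\mathrm{Exp}(L_\ell)}$$

and then pays (3). With the remaining probability, the item is not sold. There is no recursion to solve, and the following argument is essentially the original one.

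**Theorem 5.1** (Jia et al. [2023a], Theorem 5.5). *$\mathrm{LAY}$ is IC, IR and $\epsilon\Delta\sigma$-DP.*

*Proof.* Let $j\in L_\ell$. Any path from $s$ that uses an edge leaving $j$ has length greater than $\ell$, so neither $\ell$ nor $L_\ell$ depends on $j$'s report. Thus $\Pr_j(x,r)$ is constant in $r$ and non-decreasing in $x$, and Lemma 4.2 gives IC and IR. Privacy follows from (S), since $\Pr_j$ is a constant times one share and the probability of no sale does not depend on the bids. ∎

The original description can also be read as measuring distance in $T$. The two readings agree when the network is a tree, but in general IC fails under this second reading. On the cycle $s,a,c,b$, all three buyers are children of $s$ in $T$. If $a$ withholds her invitation to $c$, then $c$ becomes a child of $b$ and leaves the first layer. This raises $\Pr_a$ at every bid, and hence raises $a$'s utility whenever $v_a>0$.

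## 6 Conclusion and future work

The winning probabilities of the recursive DPDM are products of shares, all but one of which are taken over disjoint sets. Within her own product, a buyer influences at most two shares, and neither decreases with her bid or her invitations. This gives IC and IR. Within any product, a single bid influences at most two shares, which gives a privacy bound independent of the depth. Two questions are not addressed here: whether a similar product yields a private multi-unit mechanism, and what protection is possible when prices are published as well.

## Appendix

### A Scores that depend on several bids

Jia et al. [2023a] write the score of $k$ as $\sigma(\theta',o_k)$. Their incentive proof treats it as a function of $k$'s own bid, as we have done. Their privacy argument can be read more broadly, with every score a non-decreasing function of every bid.

The bound $\epsilon d_{\max}\Delta\sigma$ follows from (4) under this reading too. Raising a bid still multiplies every sum $\mathrm{Exp}(S)$ by a number in $[1,\lambda]$, so each share changes by a factor of at most $\lambda$. Formula (4) has $d+1$ shares, which is at most $d_{\max}$ unless $j$ is a leaf. If $j$ is a leaf, then $C_j=T(a_{d-1})$, and the first two shares combine into $\mathrm{Exp}(j)/\mathrm{Exp}(T(s))$. Thus $\Pr_j$ is always a product of at most $d_{\max}$ shares.

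IC does not extend to this reading. Take two buyers adjacent to the seller, with scores $v_1'$ and $2v_1'+v_2'$. Then $\Pr_1$ is strictly decreasing in $v_1'$. If $v_1>0$, bidding $0$ gives buyer 1 the utility $v_1\Pr_1(0,r_1)$, which exceeds her truthful utility $\int_0^{v_1}\Pr_1(x,r_1)\,dx$.
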